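# NEARLY FIRST-ORDER CONVERGENCE OF THE BACKWARD EULER METHOD FOR DIAGONALLY DOMINANT STIFF SYSTEMS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the backward Euler method for autonomous $C^1$ systems $y'=f(y)$ in $\mathbb R^N$ whose Jacobian has logarithmic maximum norm at most $c$. This is negative diagonal dominance up to a bounded term, with no margin. For steps at most $h$, where $h\le T$ and $ch\le 1/4$, we prove that the error at time $T$ is at most $C|f(y(0))|\,h\,(1+\log(T/h))^{8N}$, with $C$ depending only on $N$ and $cT$. No bound on the stiffness, on the variation of the Jacobian, or on higher derivatives of the solution is needed. The order previously available under these hypotheses was $1/2$. The theorem extends to every polyhedral norm, with a different exponent. For $N\ge6$ we show that a factor $(\log(1/h))^{\lfloor N/2\rfloor-2}$ is necessary.

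## 1. PROBLEM, THEOREMS, EARLIER WORK

1.1. **Three model problems.** The stiff system

$$y_1'=1,\qquad y_2'=\sin\omega y_1-\omega y_2,\qquad y(0)=0,\qquad \omega\gg1, \tag{1.1}$$

has the solution $y_2=(\sin\omega t-\cos\omega t+e^{-\omega t})/(2\omega)$. Its speed is bounded independently of $\omega$, but $\int_0^1|y''|\,dt$ is of order $\omega$. No smooth phase follows the transient, so error bounds based on $y''$ are useless.

A network of capacitors joined by nonlinear resistors leads to

$$y_i'=\sum_{j\ne i}g_{ij}(y_j-y_i)+b_i(y),\qquad i=1,\dots,N, \tag{1.2}$$

with nondecreasing $g_{ij}$ and a nonstiff term $b$. If some of the resistors are diodes, the Jacobian changes by orders of magnitude whenever one of them switches. The stiff part of the Jacobian has zero row sums, so its diagonal dominates with nothing to spare.

Finally, consider the rotation

$$y'=i\omega y,\qquad y(0)=1/\omega,\qquad y\in\mathbb C=\mathbb R^2. \tag{1.3}$$

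It is monotone in the Euclidean inner product, and its speed is one. Take $n$ backward Euler steps of size $h=1/n$, with $\omega=\sqrt n$. The result has modulus $(1+1/n)^{-n/2}\sqrt h$, so the error is at least $(1-2^{-1/2})\sqrt h$. For monotone problems, then, the order that holds uniformly in the stiffness is no better than $1/2$, even in the plane.

We shall show that diagonal dominance, which (1.1) and (1.2) have and (1.3) lacks, raises this order to one in every fixed dimension, apart from logarithms.

1.2. **The method and the hypothesis.** The problem is

$$y'=f(y),\qquad f\in C^1(\mathbb R^N,\mathbb R^N). \tag{1.4}$$

On a mesh $0=t_0<\dots<t_n=T$, with steps $h_k=t_k-t_{k-1}$, the backward Euler method is

$$z_k=z_{k-1}+h_kf(z_k),\qquad z_0=y(0). \tag{1.5}$$

We fix a *polyhedral* norm

$$|x|=\max_{1\le i\le K}\ell_i(x),$$

where the linear functionals $\ell_i$ come in pairs $\pm\ell$. The maximum norm has $K=2N$, and the sum norm has $K=2^N$. The logarithmic norm of a matrix is $\mu(A)=\lim_{\varepsilon\downarrow0}(|I+\varepsilon A|-1)/\varepsilon$.

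**Assumption 1.1.** *There is a constant $c\ge0$ such that $\mu(f'(x))\le c$ for all $x\in\mathbb R^N$.*

For the maximum norm, with $J=f'$, this reads

$$J_{ii}+\sum_{j\ne i}|J_{ij}|\le c,\qquad i=1,\dots,N. \tag{1.6}$$

It is the essential negative dominance of Kreiss [12] and Alexander [1, Definition 1.1], with the margin $\delta$ of that definition set to zero. The sum norm gives dominance by columns. In §4 we show that for Theorem 1 it is enough to have the condition in a tube about the solution, if the steps are small.

A time-dependent equation is put in the form (1.4) by adjoining the variable $Bt$, for a constant $B>0$ of our choice. The term $B^{-1}|\partial f_i/\partial t|$ must then be added to the left side of (1.6).

1.3. **Convergence of the method: the main theorems.** Write $\log^+x=\max\{\log x,0\}$.

**Theorem 1.** *Let Assumption 1.1 hold. Let $h_k\le h$ for all $k$, where $ch\le1/4$. Then (1.5) is uniquely solvable, and*

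$$|z_n-y(T)|\le C_K\,e^{6cT}\,|f(y(0))|\;h\,\bigl(1+\log^+(T/h)\bigr)^{4K}, \tag{1.7}$$

*where $C_K\ge1$ depends only on $K$.*

The logarithms cannot be removed. Use the maximum norm, and let $\mathcal P_N$ be the class of initial value problems in $\mathbb R^N$ with $f\in C^\infty$, with (1.6) valid for $c=0$, and with $|f(y(0))|\le1$. Let $E_N(n)$ be the supremum over $\mathcal P_N$ of $|z_n-y(1)|$ for $n$ equal steps.

**Theorem 2.** (a) *For each $N\ge6$ there are positive constants $b_N,B_N$ such that, for all sufficiently large $n$,*

$$b_N\frac{(\log n)^{\lfloor N/2\rfloor-2}}{n}\le E_N(n)\le B_N\frac{(\log n)^{8N}}{n}. \tag{1.8}$$

(b) *Let $N\ge2$. Suppose that a deterministic algorithm approximates $y(1)$ from $y(0)$ and the values of $f$ and its derivatives at $n$ adaptively chosen points. Then its error is at least $1/(16(n+1))$ on some problem in $\mathcal P_N$.*

Thus the power of the logarithm must grow linearly with the dimension. Up to such a power, no deterministic method is better on $\mathcal P_N$ than backward Euler.

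In an initial transient the factor $|f(y(0))|$ in (1.7) is large. When $c=0$, a graded mesh confines this factor to the first step.

**Theorem 3.** *Let Assumption 1.1 hold with $c=0$. Let $0<\theta\le1$, and let $h_k\le\theta t_{k-1}$ for $k\ge2$. If $D$ is the diameter of $y([0,T])$, then*

$$|z_n-y(T)|\le 2h_1|f(y(0))|+C\,D\,\theta\,\bigl(1+\log(1/\theta)\bigr)^{4K}, \tag{1.9}$$

*where $C$ depends only on the norm.*

A geometric mesh of this kind has $O(1+\theta^{-1}\log(T/h_1))$ steps. The initial speed and the length of the interval therefore enter the step count only through a logarithm.

1.4. **Discussion.** Earlier error bounds that do not involve the stiffness are of three main kinds.

The first kind presupposes a smooth solution. The estimates of Desoer and Haneda [8] and the theory of B-convergence [10, 7] bound the error in terms of $y''$ or higher derivatives. Kreiss [12] obtains smooth solutions of linear systems from dominance together with slow variation of the coefficients. Alexander [1] assumes dominance, slow variation and a smooth solution in order to prove convergence of the modified Newton iteration. He argues that dominance describes stiff problems better than monotonicity does. The present work asks what dominance gives when the other two assumptions are dropped. Theorem 1 and example (1.3) show that it nearly doubles the order guaranteed by monotonicity.

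The absence of a margin is the real difficulty. If each row has a margin $\delta>0$, a maximum principle gives an error $O(h/\delta)$, because the margin absorbs the defect in the largest error component. This fails for (1.2), and for other systems whose stiff part has a conservation law.

The second kind comes from the theory of accretive operators. Crandall and Liggett [6] proved the order $1/2$ in any Banach space, with no smoothness assumption. See [11, 15, 3] for variable steps and later refinements. By (1.3), that order cannot be improved for general norms. To our knowledge, no better order was known under Assumption 1.1 alone.

The third kind gives order one without smoothness, for subdifferentials and angle-bounded operators in Hilbert space [17, 16]. These proofs depend on an inner product in which the equation is dissipative. Assumption 1.1 does not supply one. Backward Euler is the natural method in our setting, since unconditional contractivity in arbitrary norms limits the order to one [19].

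Our proof begins with the comparison argument for $|z_k-y(s)|$ of Crandall and Evans [5]. The new observation is that the velocity $f(z_k)$ enters only through the $K$ numbers $\ell_i(f(z_k))$, and that the comparison function can be adapted to these numbers. Its height is then the expected variation of a martingale that pays a penalty for straying from $K$ prescribed values.

For unrestricted bounded martingales the expected variation can be of order $\sqrt n$ [14], which corresponds to the order $1/2$. For read-once branching programs of bounded width, an analogous quantity is polylogarithmic [20], [21, Theorem 1.5]. That result suggested the form of (1.7). We need a version that tolerates many atoms, and we prove it by a separate geometric argument in §2. The lower bound in §5 adapts the "tribes" construction of [2].

We note three limitations. The exponents in (1.8) are both linear in $N$, but they do not agree. The improvement over $\sqrt h$ is asymptotic for fixed $N$, and (1.7) is not meant as a practical error estimator. Finally, we make no claim that Newton's method converges under Assumption 1.1, although §4 allows any solver that delivers a small residual.

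## 2. INCREASING SEQUENCES OF CONVEX FUNCTIONS

This section bounds the length of an increasing sequence of convex functions, each of which is close to a polygon with few sides. No differential equation is involved.

Fix $0<\eta\le1$ and put $\lambda=1+\log(1/\eta)$. All intervals are closed subintervals of $[-1,1]$. All functions are convex and have Lipschitz constant at most one. We write $\|\cdot\|$ for the supremum norm on an interval $I=[a,b]$.

The *bend* $\beta(F,J)$ is the largest amount by which the chord of $F$ over $J$ exceeds $F$ on $J$. It is at most one, increases with $J$, and is continuous in the endpoints of $J$. Also,

$$0\le G-F\le\theta\ \text{ on } J\quad\Longrightarrow\quad|\beta(G,J)-\beta(F,J)|\le\theta. \tag{2.1}$$

**Definition 2.1.** A function is *$(m,\sigma)$-flat* on $I$ if $I$ can be divided into at most $m$ intervals, on each of which its bend is at most $\sigma$. For $\delta\ge\eta$, a *$\delta$-chain* on $I$ is a sequence $F_1\le\dots\le F_r$ with $\|F_{j+1}-F_j\|\ge\delta$ for all $j$. Its *height* is $\|F_r-F_1\|$.

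By monotonicity, a subsequence of a $\delta$-chain is a $\delta$-chain.

For $\theta\ge\delta$ we cut a $\delta$-chain into *$\theta$-groups* as follows. The first member leads the first group. Each later member joins the current group if it is within $\theta$ of the leader, and otherwise leads a new group. The leaders form a $\theta$-chain. If the whole chain has height at most $\Delta$, each group has height at most $\min\{\theta,\Delta\}$. We shall use the inequality

$$\Bigl(1+\frac\Delta\theta\Bigr)\Bigl(1+\frac{\min\{\theta,\Delta\}}\delta\Bigr)\le3\Bigl(1+\frac\Delta\delta\Bigr). \tag{2.2}$$

In this section $M\ge1$, and $C$ denotes constants depending only on $m$ and $M$.

**Lemma 2.1.** *A $\delta$-chain of height at most $M\delta$ whose first member is $(m,M\delta)$-flat has at most $C\lambda$ members.*

*Proof.* Let $J$ be one of the intervals on which $\beta(F_1,J)\le M\delta$. On $J$, every member is within $M\delta$ of the chord of $F_1$. A convex function bounded in modulus by $M\delta$ on $J$ has slope at most $2M\delta/\operatorname{dist}(x,\partial J)$ in modulus. Hence the slope of the difference of two members is bounded in modulus by

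$$\omega(x)=\min\{2,\ 4M\delta/\operatorname{dist}(x,\partial J)\},\qquad\text{and}\qquad\int_J\omega\le8M\delta\lambda.$$

Divide $J$ into at most $17M\lambda$ parts, over each of which $\int\omega\le\delta/2$, and choose a point in each part. Do this for every $J$. Each step of the chain raises the value at some chosen point by at least $\delta/2$. This can happen at most $2M$ times at any one point. □

**Lemma 2.2.** *A $\delta$-chain of height at most $\Delta$ whose members are all $(1,M\delta)$-flat has at most $C\lambda(1+\Delta/\delta)$ members.*

*Proof.* Form $(M+1)\delta$-groups, and let $F\le G$ be consecutive leaders. The function $G$ lies below its chord, and $F$ lies at most $M\delta$ below its own. So $G-F\ge\delta$ at an endpoint of $I$. There are therefore at most $1+2\Delta/\delta$ groups, and Lemma 2.1 applies to each. □

**Lemma 2.3.** *A $\delta$-chain of height at most $\Delta$ whose members are all $(2,M\delta)$-flat has at most $C\lambda^3(1+\Delta/\delta)$ members.*

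*Proof.* The members with $\beta(F,I)\le10M\delta$ are counted by Lemma 2.2. Divide the others into the classes

$$10\theta<\beta(F,I)\le20\theta,\qquad\theta=2^jM\delta,\quad j\ge0.$$

At most $2\lambda$ classes are nonempty. Fix one and cut it into $\theta$-groups. By Lemma 2.2, applied to the leaders, there are at most $C\lambda(1+\Delta/\theta)$ groups. In view of (2.2), it suffices to show that a group has at most $C\lambda(1+\min\{\theta,\Delta\}/\delta)$ members.

Let $F$ be the leader of a group and $G$ any member. Choose $x_G\in(a,b)$ dividing $I$ into two intervals on which $G$ has bend at most $M\delta$. Let $\hat G$ be the piecewise linear interpolant of $G$ at $a,x_G,b$. Then $0\le\hat G-G\le M\delta\le\theta$ and $0\le\hat G-F\le2\theta$. By (2.1),

$$\beta(\hat G,I)\ge9\theta,\qquad\beta(\hat G,[a,x_F])\le3\theta,\qquad\beta(\hat G,[x_F,b])\le3\theta.$$

Suppose that $x_G<x_F$. Since $\hat G$ has a single corner,

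$$\frac13\ge\frac{\beta(\hat G,[a,x_F])}{\beta(\hat G,I)}=\frac{(x_F-x_G)(b-a)}{(x_F-a)(b-x_G)}.$$

Thus $x_F-x_G\le\frac13\min\{x_F-a,\ b-x_G\}$. Together with the symmetric case, this gives

$$|x_G-x_F|\le\tfrac12\min\{x_F-a,\ b-x_F\}. \tag{2.3}$$

Put $a'=(a+x_F)/2$ and $b'=(x_F+b)/2$. By (2.3), every member of the group satisfies

$$a'\le x_G\le b',\qquad x_G-a\le3(a'-a),\qquad b-x_G\le3(b-b').$$

Let $G\le H$ be two members, and let $\rho$ be the largest value of $H-G$ at the four points $a,a',b',b$. The affine functions that form the left pieces of $\hat H$ and $\hat G$ differ by at most $\rho+M\delta$ at $a$ and at $a'$. They therefore differ by at most $5(\rho+M\delta)$ on $[a,x_H]$. On that interval $\hat H$ equals its left piece, while the convex function $\hat G$ lies above the extension of its own. The same reasoning applies on $[x_H,b]$. So $\hat H-\hat G\le5(\rho+M\delta)$ on $I$, and

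$$\|H-G\|\le5\rho+6M\delta.$$

Now cut the group into $(6M+5)\delta$-groups. From one leader to the next, the value at one of the four points rises by at least $\delta$. There are thus at most $1+4\min\{\theta,\Delta\}/\delta$ of these smaller groups. Each has at most $C\lambda$ members by Lemma 2.1. □

**Lemma 2.4.** *Let $m\ge2$. A $\delta$-chain of height at most $\Delta$ whose members are all $(m,M\delta)$-flat has at most $C\lambda^{4m-5}(1+\Delta/\delta)$ members.*

*Proof.* We use induction on $m$, the case $m=2$ being Lemma 2.3. Let $m\ge3$. For each member $F$, continuity provides a point $x_F$ with

$$\beta(F,[a,x_F])=\beta(F,[x_F,b])=:\sigma_F.$$

The members with $\sigma_F\le2M\delta$ are counted by Lemma 2.3. The others fall into at most $2\lambda$ classes

$$2\theta<\sigma_F\le4\theta,\qquad\theta=2^jM\delta,\quad j\ge0.$$

Cut one class into $\theta$-groups. The leaders are $(2,4\theta)$-flat, so by Lemma 2.3 there are at most $C\lambda^3(1+\Delta/\theta)$ groups.

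Consider a group with leader $F$, and put $I_1=[a,x_F]$ and $I_2=[x_F,b]$. By (2.1), each member $G$ has bend greater than $\theta\ge M\delta$ on both $I_1$ and $I_2$. A division showing $G$ to be $(m,M\delta)$-flat must therefore have a division point in the interior of each. Consequently $G$ is $(m-1,M\delta)$-flat on $I_1$ and on $I_2$.

Every member of the group except the last differs from its successor by at least $\delta$ somewhere in $I_1$ or in $I_2$. The members for which this happens in $I_\nu$ form a $\delta$-chain on $I_\nu$. By the induction hypothesis, the group has at most $C\lambda^{4m-9}(1+\min\{\theta,\Delta\}/\delta)$ members. Multiply by the numbers of groups and of classes, and use (2.2). □

## 3. CONVERGENCE OF THE METHOD

We first record some standard consequences of Assumption 1.1; compare [7, 8]. Call an index $i$ *active* for a vector $u$ if $\ell_i(u)=|u|$.

**Lemma 3.1.** *Let Assumption 1.1 hold.*

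(a) *If $i$ is active for $x-x'$, then $\ell_i(f(x)-f(x'))\le c|x-x'|$.*

(b) *If $h>0$ and $ch<1$, then $x\mapsto x-hf(x)$ is a bijection of $\mathbb R^N$, and its inverse has Lipschitz constant at most $(1-ch)^{-1}$.*

(c) *The solution exists for all $t\ge0$, and $e^{-ct}|y'(t)|$ is nonincreasing. If $ch_k<1$, then $|f(z_k)|\le(1-ch_k)^{-1}|f(z_{k-1})|$.*

*Proof.* Put $u=x-x'$. Then $f(x)-f(x')=Au$, where $A$ is the mean of $f'$ over the segment from $x'$ to $x$. By convexity, $\mu(A)\le c$. The inequality $\ell_i(u)+\varepsilon\ell_i(Au)\le|I+\varepsilon A||u|$ now gives (a).

By (a), the map in (b) multiplies distances by at least $1-ch$. Its range is therefore closed, and it is open by the inverse function theorem. This proves (b).

The first part of (c) follows from $y''=f'(y)y'$. For the second, apply the inverse map in (b) to $z_{k-1}$ and to $z_{k-1}-h_kf(z_{k-1})$. □

Assume now the hypotheses of Theorem 1, with $f(y(0))\ne0$; the other case is trivial. By Lemma 3.1(c), all the speeds $|y'(s)|$ and $|f(z_k)|$ on $[0,T]$ are at most

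$$S=e^{2cT}|f(y(0))|. \tag{3.1}$$

Dividing the dependent variable by $2S$ preserves Assumption 1.1. We may therefore suppose, in the rest of this section, that

$$|y'(s)|\le\tfrac12,\qquad|f(z_k)|\le\tfrac12. \tag{3.2}$$

Fix $\varepsilon>0$ and put

$$e_k=|z_k-y(t_k)|,\qquad\gamma_k=2ce_k+\varepsilon,\qquad\Gamma_k=\sum_{j=1}^kh_j\gamma_j.$$

Let $V_k$ be the set of the numbers $\ell_i(f(z_k))-\gamma_k$, $1\le i\le K$. For $-1\le q\le1$ define

$$w_k(q)=\sum_{u\in V_k}|q-u|,\qquad d_k(q)=\operatorname{dist}\bigl(q,\ V_k\cup\{-1,1\}\bigr).$$

Let $\operatorname{conv}$ denote the greatest convex minorant on $[-1,1]$, and set

$$g_0=0,\qquad g_k=h_kw_k+\operatorname{conv}\,(g_{k-1}+h_kd_k-h_kw_k). \tag{3.3}$$

These functions are continuous and convex. A continuous function agrees with its convex minorant at the endpoints, so $g_k(\pm1)=0$. For every $u\in V_k$,

$$g_k-h_k|\cdot-u|\ \text{ is convex},\qquad g_k\le g_{k-1}+h_k|\cdot-u|. \tag{3.4}$$

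The comparison function is

$$\Phi_k(s)=\Gamma_k+\max_{|q|\le1}\,[\,q(t_k-s)-g_k(q)\,]. \tag{3.5}$$

Taking $q=\pm1$ shows that $\Phi_k(s)\ge|t_k-s|$.

**Lemma 3.2.** *For $0\le k\le n$ and $0\le s\le T$ we have $|z_k-y(s)|\le\Phi_k(s)$.*

*Proof.* Write $D_k(s)=|z_k-y(s)|$. The case $k=0$ follows from (3.2). Suppose that the assertion holds for $k-1$, and that $D_k-\Phi_k$ has a positive maximum over $[0,T]$ at $s$. Since $D_k(0)\le t_k/2\le\Phi_k(0)$, we have $s>0$. Moreover,

$$|t_k-s|<D_k(s)\le e_k+\tfrac12|t_k-s|,\qquad\text{so that}\qquad D_k(s)<2e_k. \tag{3.6}$$

Let $i$ be active for $z_k-y(s)$. Let $p$ be the largest maximizer in (3.5), so that the left derivative of $\Phi_k$ at $s$ is $-p$. The function $\ell_i(z_k-y(\cdot))-\Phi_k$ also attains its maximum at $s$. Its left derivative there is nonnegative, which gives $\ell_i(y'(s))\le p$. By Lemma 3.1(a) and (3.6), $\ell_i(f(z_k))\le p+2ce_k$. Hence

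$$u:=\ell_i(f(z_k))-\gamma_k\in V_k,\qquad u<p.$$

The function $\psi(q)=g_k(q)-q(t_k-s)$ has its minimum over $[-1,1]$ at $p$. By (3.4), the function $\psi(q)-2h_k(u-q)_+$ is convex. It coincides with $\psi$ near $p$, because $u<p$. So it too has its minimum at $p$, and

$$\psi(q)\ge\psi(p)+2h_k(u-q)_+,\qquad|q|\le1.$$

Use the second part of (3.4) and the identity $|q-u|-2(u-q)_+=q-u$. For every $q\in[-1,1]$ we obtain

$$q(t_{k-1}-s)-g_{k-1}(q)\le-\psi(q)-h_kq+h_k|q-u|\le-\psi(p)-h_ku.$$

This says that $\Phi_{k-1}(s)+h_k(u+\gamma_k)\le\Phi_k(s)$. But then

$$D_k(s)=\ell_i(z_{k-1}-y(s))+h_k\ell_i(f(z_k))\le\Phi_{k-1}(s)+h_k(u+\gamma_k)\le\Phi_k(s),$$

a contradiction. □

It remains to bound $g_k$ from below. In §2 take $\eta=\min\{1,h/T\}$, so that $\lambda=1+\log^+(T/h)$.

**Lemma 3.3.** *There is a constant $C$, depending only on $K$, such that $-g_r(p)\le Ch\lambda^{4K}$ for $0\le r\le n$ and $|p|\le1$.*

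*Proof.* The value at $q$ of the convex minorant of a continuous function is the average of that function under a probability measure with mean $q$ and at most two atoms.

We define finitely supported probability measures $\pi_r,\dots,\pi_0$ on $[-1,1]$. Let $\pi_r$ be the unit mass at $p$. Obtain $\pi_{k-1}$ from $\pi_k$ by splitting each atom so as to realize the minorant in (3.3). Then

$$\int(g_k-h_kw_k)\,d\pi_k=\int(g_{k-1}+h_kd_k-h_kw_k)\,d\pi_{k-1}. \tag{3.7}$$

Put

$$U_k(x)=\int|q-x|\,d\pi_k(q),\qquad\delta_k=\max_{[-1,1]}(U_{k-1}-U_k),\qquad Q_k=\int d_k\,d\pi_{k-1}.$$

Each $U_k$ is convex, has Lipschitz constant at most one, and takes values in $[0,2]$ on $[-1,1]$. Jensen's inequality gives $U_{k-1}\ge U_k$, with equality outside $(-1,1)$. Summing (3.7) over $k$ yields

$$-g_r(p)=\sum_{k=1}^rh_k\Bigl[\sum_{u\in V_k}(U_{k-1}-U_k)(u)-Q_k\Bigr]\le\sum_{k=1}^rh_k\,(K\delta_k-Q_k). \tag{3.8}$$

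The terms with $Q_k\ge K\delta_k$ may be discarded. Those with $\delta_k\le\eta$ contribute at most $K\eta T\le Kh$. Divide the remaining indices into the classes

$$\delta<\delta_k\le2\delta,\qquad\delta=2^j\eta<2,\quad j\ge0.$$

There are at most $2\lambda$ such classes.

Let $k$ belong to one of them. The points of $V_k$ divide $[-1,1]$ into at most $K+1$ intervals. On such an interval $[a,b]$, the function $|q-\cdot|$ has bend zero if $q\notin(a,b)$. Otherwise its bend is

$$\frac{2(q-a)(b-q)}{b-a}\le2d_k(q).$$

Integration with respect to $\pi_{k-1}$ gives $\beta(U_{k-1},[a,b])\le2Q_k<2K\delta_k$. Thus $U_{k-1}$ is $(K+1,4K\delta)$-flat.

If $k'<k$ are in the same class, then $U_{k'-1}-U_{k-1}\ge U_{k'-1}-U_{k'}$. So the functions $U_{k-1}$ of the class, in order of decreasing $k$, form a $\delta$-chain of height at most two. By Lemma 2.4, the class has at most $C\lambda^{4K-1}(1+2/\delta)$ members. Each contributes at most $2Kh\delta$ to (3.8), so the class contributes at most $Ch\lambda^{4K-1}$. Sum over the classes. □

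*Proof of Theorem 1.* Unique solvability is Lemma 3.1(b). Take $s=t_k$ in Lemma 3.2 and apply Lemma 3.3, whose bound does not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives

$$e_k\le Ch\lambda^{4K}+2c\sum_{j=1}^kh_je_j.$$

Call the right side $R_k$. Then $R_k\le R_{k-1}+2ch_kR_k$. Since $2ch_k\le\frac12$, it follows that $R_k\le e^{4ch_k}R_{k-1}$. Hence $e_n\le Ce^{4cT}h\lambda^{4K}$. Undoing the scaling multiplies this by $2S$, and (1.7) follows from (3.1). □

## 4. CONSEQUENCES FOR COMPUTATION

A code solves (1.5) only approximately. Shampine [18] and Alexander [1] recommend accepting an iterate when its residual is small. That test is sufficient in the present setting too.

**Corollary 4.1.** *Under the hypotheses of Theorem 1, let $\tilde z_0=y(0)$ and $\tilde z_k=\tilde z_{k-1}+h_kf(\tilde z_k)+r_k$. Then $|\tilde z_n-y(T)|$ is at most the right side of (1.7) plus $e^{2cT}\sum_k|r_k|$.*

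*Proof.* By Lemma 3.1(b), $|\tilde z_k-z_k|\le e^{2ch_k}(|\tilde z_{k-1}-z_{k-1}|+|r_k|)$. □

It is stressed in [1] that structural conditions seldom hold in the whole space. Theorem 1 localizes under a step restriction that does not involve the stiffness.

**Corollary 4.2.** *Let $y$ be a solution on $[0,T]$. Suppose that $f$ is $C^1$ and $\mu(f')\le c$, with $c\ge0$, in the tube*

$$\Omega=\{x:\operatorname{dist}(x,y([0,T]))<\tau\}.$$

*Let $h_k\le h$ and $ch\le1/4$, and suppose that the right side $E$ of (1.7) is less than $\tau/6$. Then, successively for each $k$, equation (1.5) has exactly one solution with $|z_k-z_{k-1}|\le2E$, and this solution satisfies $|z_k-y(t_k)|\le E$.*

*Proof.* We may suppose $E>0$. With $S$ as in (3.1), we have $hS\le E$. Assume that the assertion, and the bound on $|f(z_j)|$ in Lemma 3.1(c), hold up to index $k-1$.

The closed ball of radius $2E$ about $z_{k-1}$ lies in $\Omega$, so Lemma 3.1(a) holds in that ball. For $0\le\theta\le h_k$, a solution of $x-\theta f(x)=z_{k-1}$ in the ball is therefore unique, and

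$$|x-z_{k-1}|\le\theta(1-c\theta)^{-1}|f(z_{k-1})|\le hS\le E.$$

It stays away from the boundary, so the implicit function theorem continues it from $\theta=0$ to $\theta=h_k$. This gives $z_k$, the bound on $|f(z_k)|$, and $|z_k-y(t_k)|\le E+2hS\le3E$.

Now repeat the proof of Theorem 1 on $[0,t_k]$. Apart from the bounds on the speeds, it uses Assumption 1.1 only through Lemma 3.1(a), for pairs $z_j,y(s)$ satisfying (3.6). Such points are less than $6E<\tau$ apart, so the segment joining them lies in $\Omega$. Hence $|z_k-y(t_k)|\le E$. □

We turn to initial transients, and assume $c=0$ for the rest of the section. Two auxiliary estimates for the exact solution are needed. For qualitative results on the convergence of such flows to equilibrium, see [9].

**Lemma 4.3.** *If $0\le s<t$, then $(t-s)|y'(t)|\le K\operatorname{diam}y([s,t])$.*

*Proof.* We may take $s=0$ and $t=T$. Consider (1.5), and put $v_k=f(z_k)$ and $w=|v_n|$, so that $|v_k|\ge w$ for all $k$. For $0<p<w$ let

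$$M_k=\max_{k\le m\le n}\,[\,|z_m-z_k|-p(t_m-t_k)\,].$$

Let $p_k^+$ be the least of the numbers $\ell_i(v_k)$ that are at least $p$.

Fix $k\ge1$ and a maximizing $m$. There is an index $i$, active for $z_m-z_k$, with $\ell_i(v_k)\ge p$. If $m=k$, take an index active for $v_k$. If $m>k$, take any index active for $z_m-z_k$. In that case comparison with $m-1$ gives $\ell_i(v_m)\ge p$, and Lemma 3.1(a) gives $\ell_i(v_k)\ge\ell_i(v_m)$. It follows that

$$M_{k-1}\ge\ell_i(z_m-z_{k-1})-p(t_m-t_{k-1})\ge M_k+h_k(p_k^+-p).$$

Therefore $\sum_kh_k(p_k^+-p)\le M_0\le\max_m|z_m-z_0|$.

The numbers $\ell_i(v_k)$ divide $(0,w)$ into at most $K/2$ intervals. By the Cauchy–Schwarz inequality, $\int_0^w(p_k^+-p)\,dp\ge w^2/K$. Integration over $p$ thus gives $Tw\le K\max_m|z_m-z_0|$. Let the steps tend to zero. □

A sequence $X_1,\dots,X_m$ in a normed space is *self-contracted* if $\|X_k-X_j\|\le\|X_k-X_i\|$ whenever $i\le j\le k$. Stepanov and Teplitskaya [22, Theorem 3.1] proved that in a finite-dimensional space every such sequence satisfies

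$$\sum_{i<m}\|X_{i+1}-X_i\|\le C_*\|X_m-X_1\|, \tag{4.1}$$

where $C_*$ depends only on the normed space.

**Lemma 4.4.** *Let $L=\int_0^T|y'|\,dt$ and $D=\operatorname{diam}y([0,T])$. Then $L\le CD$, where $C$ depends only on the norm.*

*Proof.* We may suppose that $y$ is not constant, and rescale time so that $|y'(0)|=1$. The speed is positive, continuous and nonincreasing. Divide $[0,T]$ into consecutive closed intervals $I_0,I_1,\dots$, finite in number, with $2^{-j-1}\le|y'|\le2^{-j}$ on $I_j$. Let $L_j$ be the length of the arc over $I_j$, and $D_j$ its diameter. Using Lemma 4.3, we have

$$|I_j|\le2^{j+1}L_j,\qquad L_j\le2^{-j}|I_j|\le2KD_j. \tag{4.2}$$

Let $R$ be a positive integer. Choose a residue class $j_1<\dots<j_m$ modulo $R$ with $\sum_iL_{j_i}\ge L/R$. Working backward from $i=m$, choose $s_i\in I_{j_i}$ so that the points $x_i=y(s_i)$ satisfy $|x_i-x_{i+1}|\ge D_{j_i}/2$.

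By Lemma 3.1(a), the right derivative of $|y(t)-x|$ is at most $|f(x)|$, for any fixed $x$. For $k\ge i+2$ this gives

$$|x_{i+1}-x_k|\le|x_i-x_k|+\varepsilon_i,\qquad\varepsilon_i:=2^{-j_{i+1}-R}s_{i+1}.$$

The inequality is trivial for $k=i+1$. Hence the points $X_i=(x_i,\ \varepsilon_1+\dots+\varepsilon_{i-1})$ are self-contracted in $\mathbb R^N\times\mathbb R$ with the norm $\|(x,r)\|=|x|+|r|$. By (4.2),

$$\sum_i\varepsilon_i\le2^{-R}\sum_lL_l\sum_{j\ge l}2^{l+1-j}=2^{2-R}L.$$

Now (4.1) and (4.2) yield

$$\frac LR\le2K\sum_iD_{j_i}\le2KD+4KC_*\bigl(D+2^{2-R}L\bigr).$$

Choose $R$ so that $32KC_*R\,2^{-R}\le1$, and absorb the last term. □

*Proof of Theorem 3.* Put $a_0=0$ and $a_1=t_1$. As long as $a_j<T$, let $a_{j+1}$ be the first mesh point that is at least $2a_j$, or $T$ if there is none.

The steps of (1.5) are nonexpansive. The total error is therefore at most the sum of the errors made on the blocks $[a_j,a_{j+1}]$ when each block is started from $y(a_j)$. The first block contributes at most $2h_1|f(y(0))|$, by Lemma 3.1(c).

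A later block has length at most $3a_j$ and steps at most $2\theta a_j$. By Theorem 1, it contributes at most

$$C\theta\,(1+\log(1/\theta))^{4K}\,a_j|y'(a_j)|.$$

Since $a_j\ge2a_{j-1}$ and the speed is nonincreasing, $a_j|y'(a_j)|\le2\int_{a_{j-1}}^{a_j}|y'|\,dt$. Sum over $j$ and apply Lemma 4.4. □

## 5. THE WORST-CASE PROBLEMS

In this section the norm is the maximum norm. We prescribe two curves, one to be followed by the exact solution and one by the method with step one, and then fit a vector field to both. Prescribing orbits and then extending is also how Bravo and Cominetti [4] obtain sharp examples for fixed-point iterations.

Number the components $0,\dots,N-1$. A pair of continuous piecewise linear curves $\xi,\zeta:[0,n]\to\mathbb R^N$ is *admissible* if it has the following properties.

(i) $\xi_0(t)=\zeta_0(t)=t$, and all other slopes lie in $[-\frac14,\frac14]$. The breakpoints of $\zeta$ are integers, and those of $\xi$ are rational.

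(ii) For $i\ge1$, the *offset* $\zeta_i-\xi_i$ is at least $\frac12$ everywhere, and is at most $1$ at $t=0$.

(iii) If $i\ge1$, $m\in\{1,\dots,n\}$, $0<s\le n$, and $\zeta_i(m)-\xi_i(s)=|\zeta(m)-\xi(s)|$, then $\zeta_i'(m-)\le\xi_i'(s-)$.

**Lemma 5.1.** *If $\xi,\zeta$ is an admissible pair, then $nE_N(n)\ge|\zeta(n)-\xi(n)|-1$.*

*Proof.* Let $\nu$ be a common denominator of the breakpoints. Form the finite list of pairs $(x^\alpha,v^\alpha)$ consisting of $(\zeta(m),\zeta'(m-))$ for $m=1,\dots,n$ and $(\xi(s),\xi'(s-))$ for $s=1/\nu,2/\nu,\dots,n$. We claim that

$$x_i^\alpha-x_i^\beta=|x^\alpha-x^\beta|\quad\Longrightarrow\quad v_i^\alpha\le v_i^\beta. \tag{5.1}$$

For $i=0$ this is clear. Let $i\ge1$. By (i), the premise cannot hold for two different points of the same curve. Nor can it hold for $x^\alpha=\xi(s)$ and $x^\beta=\zeta(m)$, since $\xi_i(s)-\zeta_i(m)\le\frac14|m-s|-\frac12$. The remaining case is (iii).

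Following McShane's extension formula [13], define

$$f_i(x)=\min\Bigl\{1,\ \min_\beta\bigl[v_i^\beta+\Lambda\bigl(|x-x^\beta|-(x_i-x_i^\beta)\bigr)\bigr]\Bigr\}.$$

This $f$ is Lipschitz continuous, and $|f|\le1$. By (5.1), $f(x^\alpha)=v^\alpha$ when $\Lambda$ is large. So the sampled values of $\zeta$ and $\xi$ are backward Euler sequences for $f$, with steps $1$ and $1/\nu$.

The triangle inequality shows that $x_i-x_i'=|x-x'|$ implies $f_i(x)\le f_i(x')$. This property survives convolution with a nonnegative kernel. We thus obtain $\tilde f\in C^\infty$ with the same property, with $|\tilde f|\le1$, and with $|\tilde f-f|\le1/\nu$. Let $J=\tilde f'$. Differentiation in the direction $u$ given by $u_i=1$ and $u_j=\operatorname{sgn}J_{ij}$ for $j\ne i$ gives (1.6) with $c=0$.

Apply the method to $\tilde f$, starting from $\xi(0)$. By Lemma 3.1(b), with step $1$ it ends within $1+n/\nu$ of $\zeta(n)$. With step $1/\nu$ it ends within $n/\nu$ of $\xi(n)$. By Theorem 1, the error of the second computation tends to zero as $\nu\to\infty$, even though $\tilde f$ depends on $\nu$. The error of the first is therefore at least $|\zeta(n)-\xi(n)|-1-o(1)$.

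Finally, pass to the vector field $x\mapsto\tilde f(nx)$ with initial value $\xi(0)/n$. This problem belongs to $\mathcal P_N$, and the change divides times and errors by $n$. □

We build admissible pairs from simple programs. A *value* is a pair $(p,e)$ of rational numbers, representing a slope and an offset. The values $(0,1)$ and $(\frac18,1)$ are always available. Other values are kept in *registers*, which are initially empty and may be erased.

An *operation* takes two available values $(p_1,e_1)$, $(p_2,e_2)$ and a rational $p$ with $p_1<p<p_2$. It writes into an empty register the value

$$\Bigl(p,\ \bar e+\frac\kappa4\Bigr),\qquad\bar e=\frac{(p_2-p)e_1+(p-p_1)e_2}{p_2-p_1},\qquad\kappa=\min\{p-p_1,\ p_2-p\}. \tag{5.2}$$

The gain $\kappa/4$ will be the error made by stepping over a corner that lies between two mesh points.

**Lemma 5.2.** *There is an absolute constant $C_0$ with the following property. Suppose that a program with $N-3$ registers and at most $Q$ operations, $Q\ge1$, produces the value $(p,e)$. Then $nE_N(n)\ge e-1$ for all $n\ge C_0Q^2$.*

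*Proof.* Every value that occurs has its slope in $[0,\frac18]$ and its offset in $[1,W]$, where $W=Q+1$. Say that component $i$ *holds* $(p,e)$ while $\xi_i'=\zeta_i'=p$ and $\zeta_i-\xi_i=e$. Components 1 and 2 hold $(0,1)$ and $(\frac18,1)$ throughout. The remaining $N-3$ components are the registers. An empty register has offset $\frac12$, and both its slopes are zero until it is next used.

To write the value $(p,e)$ given by (5.2), first set both slopes to $p$ at an integer time. Then lower $\xi_i'$ to $p-\frac18$ on a subsequent *writing interval* $(\sigma-8(e-\frac12),\ \sigma]$. From time $\sigma$ the component holds $(p,e)$. Choose the earliest possible $\sigma$ for which

$$\sigma+b_*\in\mathbb Z+\tfrac12,\qquad b_*=\frac{e_1-e_2}{p_2-p_1}. \tag{5.3}$$

To erase $(p,e)$, keep $\xi_i'=p$, and set $\zeta_i'=p-(e-\frac12)/(8W)$ for $8W$ units of time, starting at an integer.

Carry out the instructions one at a time, separated by pauses of length between $2W$ and $2W+1$. There are at most $2Q$ instructions, so the total time is at most $C_0Q^2$. Hold the final value until time $n$. Properties (i) and (ii) are clear. By Lemma 5.1, it remains to check (iii), which is trivial for $i=1,2$.

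Suppose that its premise holds for a register $i$, and put $D=|\zeta(m)-\xi(s)|$. Components 0 and 1 show that $D\ge\max\{|m-s|,1\}$. For any $r$ between $m$ and $s$, property (i) gives

$$D=\zeta_i(m)-\xi_i(s)\le(\zeta_i-\xi_i)(r)+\tfrac14|m-s|.$$

So the offset is at least $\frac34D\ge\frac34$ throughout the interval between $m$ and $s$, and $|m-s|\le D<2W$. Both times therefore belong to one cycle of writing, holding and erasing a single value $(p,e)$. During that cycle $\zeta_i'\le p$, and $\xi_i'(s-)=p$ unless $s$ is in the writing interval. It suffices to exclude this last case.

Let $s$ be in the writing interval, and put $b=m-s$. Because of the pauses, $\zeta_i'=p$ between $s$ and $m$, and both operands are held there. Thus

$$D=\bar e+\tfrac14\kappa-\tfrac18(\sigma-s)+pb.$$

The components of $\zeta(m)-\xi(s)$ that belong to the operands are $e_1+p_1b$ and $e_2+p_2b$. These two lines meet the line $\bar e+pb$ at $b=b_*$. Hence

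$$D\ge\max\{e_1+p_1b,\ e_2+p_2b\}\ge\bar e+pb+\kappa|b-b_*|.$$

Since $0<\kappa\le\frac18$, the last two displays give $(\sigma-s)+|b-b_*|\le\frac14$. Then $|m-\sigma-b_*|\le\frac14$, contrary to (5.3). □

**Lemma 5.3.** *Let $k\ge2$ and $j\ge0$ be integers, and put $A_j=\frac18(k/2)^j$. From two available values $(p_1,e_1)$, $(p_2,e_2)$ with $p_1<p_2$, one can produce a value $(\frac12(p_1+p_2),\,e)$ with*

$$e\ge\tfrac12(e_1+e_2)+A_j(p_2-p_1),$$

*using $2j+1$ further registers and at most $(k2^k)^j$ operations.*

*Proof.* For $j=0$ use one operation. Let $j\ge1$, and write $A=A_{j-1}$.

Rule (5.2) is unaffected by adding an affine function of $p$ to all offsets, by translating all slopes, or by scaling slopes and offsets together. For the calculation we may therefore take the given values to be $(0,0)$ and $(1,0)$.

Maintain a *left value* $(q,e)$, initially $(0,0)$. A *round* consists of $k$ applications of the procedure for $j-1$. The first is applied to the left value and $(1,0)$. Each later one is applied to the left value and the preceding output.

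The $r$th output has slope $q+2^{-r}(1-q)$. Let $H_r$ be its height above the line through $(q,e)$ and $(1,0)$, with $H_0=0$. Then

$$H_r\ge\tfrac12H_{r-1}+2^{1-r}A(1-q),\qquad\text{so that}\qquad H_k\ge k\,2^{1-k}A(1-q).$$

The last output $(q',e')$ becomes the new left value. It satisfies

$$1-q'=(1-2^{-k})(1-q),\qquad\frac{e'}{1-q'}\ge\frac e{1-q}+k\,2^{1-k}A.$$

After $2^{k-1}$ rounds we have $e/(1-q)\ge kA$, and $q<\frac12$ by Bernoulli's inequality. One more operation, on the left value and $(1,0)$ with $p=\frac12$, gives an offset at least $kA/2=A_j$.

Besides the $2j-1$ registers of the inner procedure, we need one for the left value and one for the preceding output. Values no longer needed are erased. The number of operations is at most $k2^{k-1}(k2^k)^{j-1}+1\le(k2^k)^j$. □

*Proof of Theorem 2.* (a) The upper bound is Theorem 1 with $K=2N$. For the lower bound put $j=\lfloor N/2\rfloor-2\ge1$, so that $2j+1\le N-3$. Apply Lemma 5.3 to $(0,1)$ and $(\frac18,1)$. Since $(k2^k)^j\le4^{kj}$, Lemma 5.2 gives

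$$nE_N(n)\ge\tfrac1{64}(k/2)^j\qquad\text{whenever } k\ge2\text{ and } n\ge C_0\,16^{kj}.$$

Take $k=\lfloor j^{-1}\log_{16}(n/C_0)\rfloor$.

(b) We use the usual device of a hidden bump. Let $\varphi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Consider

$$f(x)=\bigl(1,\ \Lambda\varphi(g(x_0)-x_1),\ 0,\dots,0\bigr),\qquad y(0)=0.$$

This problem is in $\mathcal P_N$ if $\Lambda>0$ and $g$ is smooth, with $|g'|\le1$ and $g(0)=0$. If $g\equiv0$, then $y_1\equiv0$.

Fix a smooth nonnegative bump with slope at most one in modulus and height $H=1/(4(n+1))$, compactly supported in an open interval of length $1/(n+1)$. Let $g$ be a translate of it supported in $(0,1)$. Then $y_1$ is nondecreasing, and $y_1'\ge\Lambda\varphi(H/4)$ whenever $g\ge3H/4$ and $y_1\le H/2$. We can therefore fix $\Lambda$, independently of the translate, so that $y_1(1)\ge H/2$.

Run the algorithm with $g\equiv0$. Some open subinterval of $(0,1)$ of length $1/(n+1)$ contains the coordinate $x_0$ of none of its $n$ points. Place the bump there. The algorithm receives the same information for both problems, so on one of them its error is at least $H/4$. □
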